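# A Short Proof of the Transfer Rates for High-dimensional Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-Ising, introduced by Kim and Park (2026), estimates an Ising neighborhood by a pooled logistic lasso followed by a nonconvex correction on the target sample. We give a short proof of its main guarantee, the fixed-node $\ell_2$ and $\ell_1$ error bounds. Under the hypotheses of that theorem, its three-term $\ell_2$ rate is equivalent to $\sqrt{s\log p/N}+h$, where $s$ is the sparsity, $N$ the pooled sample size, and $h$ the heterogeneity. Errors of order $h$ therefore need no analysis, and larger errors lie in an ordinary sparse cone. A single lemma then bounds both stages, and the correction penalties enter only through their Lipschitz constant. The proof uses fewer hypotheses than the original and also gives the support-recovery theorem.

## 1. Introduction

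Nodewise logistic regression with an $\ell_1$ penalty is a basic tool for learning sparse Ising graphs (Ravikumar et al., 2010). When the target sample is small, one can pool it with related samples and then correct the pooled fit on the target alone (Li et al., 2022; Tian and Feng, 2023). Kim and Park (2026) developed this approach for Ising models, with an added SCAD penalty in the correction. Their Theorem 1 bounds the estimation error, and their graph-recovery results rest on it.

The proof of that theorem faces two obstacles. Neither the pooled population parameter nor the population correction is exactly sparse, and the correction objective is nonconvex. Kim and Park analyze each stage separately. In each, they carry an approximation error through the penalty decomposition and the curvature tolerance, and then solve a quadratic inequality to obtain a fourth-root rate.

This article shows that those computations are unnecessary. The theorem assumes $h\lesssim\sqrt{\log p/n_0}$, where $n_0$ is the target sample size. In this range,

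$$
\Big[\Big(\frac{\log p}{n_0}\Big)^{1/4}h^{1/2}\Big]\wedge h\;\asymp\;h .
$$

The stated rate thus already allows an error of order $h$. We may restrict attention to larger errors, for which the approximation error can be removed before curvature is used.

**Contributions.**

- **One Lemma for Both Stages:** Lemma 1, whose proof has one displayed inequality, replaces the two stagewise analyses in Lemmas 4 and 5 of Kim and Park (2026). No fourth-root rate is derived, the correction penalty is never decomposed, and the correction needs only an $\ell_1$ bound.
- **The Full Theorem under Fewer Hypotheses:** Theorem 1 is a finite-sample bound that contains the original theorem (Corollary 1). It needs neither bounded nodewise fields nor stationarity of the correction, and it allows any Lipschitz penalty in place of SCAD.
- **Support Recovery:** Theorem 2 recovers the original selection theorem from the same estimates.

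**Notation.** We fix a node $j\in\{1,\dots,p\}$ and suppress it, so that parameter vectors lie in $\mathbb R^{p-1}$. The target vector is $\theta^*$, its support is $S$, and $s=|S|$. The set of informative sources is $\mathcal A$. Domain $r\in\{0\}\cup\mathcal A$ has $n_r$ observations and nodewise parameter $w^{(r)}$, with $w^{(0)}=\theta^*$. Put

$$
N=\sum_{r\in\{0\}\cup\mathcal A}n_r,\qquad \alpha_r=\frac{n_r}{N},\qquad \gamma_A=\sqrt{\frac{\log p}{N}},\qquad \gamma_0=\sqrt{\frac{\log p}{n_0}} .
$$

For a matrix, $\|\cdot\|_1$ is the induced $\ell_1$ norm. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants in the hypotheses, and $\wedge$ denotes a minimum.

**Organization.** Section 2 covers earlier work and the model, and Section 3 recalls the estimator. Section 4 states the results, and Section 5 discusses their scope. Appendices S.1–S.3 contain the assumptions, the lemma, and all proofs.

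## 2. Background

### 2.1 Related Work

Pooling followed by correction was analyzed by Li et al. (2022) for linear models and by Tian and Feng (2023) for generalized linear models. Kim and Park (2026) adapt the latter analysis, and theirs is the only earlier proof of their theorem that we know. Restricted strong convexity (RSC) on shifted cones comes from Negahban et al. (2012). The Lipschitz property of SCAD is used by Loh and Wainwright (2015) and by Kim and Park.

Splitting into cases according to whether the approximation error dominates is a classical device for lasso oracle inequalities (Bickel et al., 2009; Bühlmann and van de Geer, 2011, Chapter 6). Our contribution is the observation that this split loses nothing under the Trans-Ising hypotheses and reduces both stages to the same statement.

We retain the standard lasso cone argument and three elementary facts from Kim and Park's proof: the population bias bound, score concentration, and the Lipschitz bound on the gradient. Each is reproved below in a few lines. The only statistical result we cite without proof is Hoeffding's inequality.

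### 2.2 Ising Models

The Ising model with a symmetric, zero-diagonal interaction matrix $\Theta$ gives $x\in\{-1,1\}^p$ probability proportional to $\exp(\sum_{k<l}\Theta_{kl}x_kx_l)$. Let

$$
z=(2x_jx_k)_{k\ne j}\in\{-2,2\}^{p-1},\qquad f(t)=\log(1+e^{-t}).
$$

Then $|f'|\le1$ and $0\le f''\le 1/4$. For every $u\in\mathbb R^{p-1}$, the expression $e^{-f(z^\top u)}$ defines a conditional law of $x_j$ given the other coordinates. It is the true conditional law when $u=(\Theta_{jk})_{k\ne j}$.

Let $z_i^{(r)}$ be the vector $z$ for observation $i$ of domain $r$. The losses and risks are

$$
\ell_r(u)=\frac1{n_r}\sum_{i=1}^{n_r}f\big(z_i^{(r)\top}u\big),\qquad \ell_A=\sum_r\alpha_r\ell_r,\qquad \mathcal L_r=\mathbb E\,\ell_r,\qquad \mathcal L_A=\mathbb E\,\ell_A .
$$

We write $w^*$ for the minimizer of $\mathcal L_A$ and $\delta^*=\theta^*-w^*$ for the population correction.

## 3. Methodology

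The Oracle Trans-Ising estimator of Kim and Park (2026) has two stages.

**Initial Estimation.** The first stage computes

$$
\hat w\in\arg\min_u\big\{\ell_A(u)+\lambda_w\|u\|_1\big\}.
$$

**Bias Correction.** The second stage returns a local solution $\hat\delta$ for the objective

$$
Q(\delta)=\ell_0(\hat w+\delta)+\lambda_\delta\|\delta\|_1+\sum_{k\ne j}P_\lambda(\hat w_k+\delta_k),
$$

and the nodewise estimate is $\hat\theta=\hat w+\hat\delta$. Here $P_\lambda$ is the SCAD penalty with shape $a>2$ (Fan and Li, 2001):

$$
P_\lambda(t)=\int_0^{|t|}\min\Big\{\lambda,\frac{(a\lambda-y)_+}{a-1}\Big\}\,dy .
$$

It is $\lambda$-Lipschitz, and it equals $\lambda|t|$ for $|t|\le\lambda$.

## 4. Theoretical Analysis

**Assumptions and Lemma.** Appendix S.1 states Assumptions 1–3 and Conditions 1–4. Each is implied by the hypothesis with the same number in Kim and Park (2026). Appendix S.2 states the lemma.

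### 4.1 Estimation Rates

**Theorem 1 (Finite-sample $\ell_1$ and $\ell_2$ bounds).** *Let Assumptions 1–3 hold, and let Conditions 1–4 hold jointly with probability at least $1-\pi$. Suppose that, for constants $C_w\ge8$ and $K>0$,*

$$
\lambda_w=C_w\gamma_A,\qquad \gamma_0+\lambda+s\gamma_A+h\le K\lambda_\delta. \tag{1}
$$

*There are $c,C>0$, depending only on $C_w,K,C_h,\kappa_A,\tau_A,\kappa_0,\tau_0$, with the following property. If $\lambda_\delta\le c$, then with probability at least $1-\pi-4p^{1-C_w^2/32}$,*

$$
\|\hat\theta-\theta^*\|_q\le C\big(s^{1/q}\gamma_A+h\big),\qquad q=1,2. \tag{2}
$$

*The same holds with any $\lambda$-Lipschitz function in place of $P_\lambda$.*

**Corollary 1 (Theorem 1 of Kim and Park, 2026).** *Let Assumptions 1–3 hold, and let Conditions 1–4 hold jointly with probability at least $1-C_1p^{-C_2}$. Take $\lambda_w=C_w\gamma_A$, $\lambda_\delta=C_\delta\gamma_0$ and $\lambda=C_\lambda\gamma_0$, with constants $C_w\ge8$ and $C_\delta,C_\lambda>0$. Suppose $\log p/n_0=o(1)$ and $s\gamma_A+h\lesssim\lambda_\delta$. For a sufficiently large constant $C'$, put*

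$$
r_n=C'\left[\sqrt{\frac{s\log p}{N}}+\Big(\Big[\Big(\frac{\log p}{N}\Big)^{1/4}h^{1/2}\Big]\wedge h\Big)+\Big(\Big[\Big(\frac{\log p}{n_0}\Big)^{1/4}h^{1/2}\Big]\wedge h\Big)\right].
$$

*There are constants $C_0,c_0>0$ such that, with probability at least $1-C_0p^{-c_0}$,*

$$
\|\hat\theta-\theta^*\|_2\le r_n,\qquad \|\hat\theta-\theta^*\|_1\lesssim s\sqrt{\frac{\log p}{N}}+h .
$$

**Interpretation of the error bound.** The second term of $r_n$ is at most a constant times $h$, and the third is comparable to $h$. Hence $r_n\asymp\sqrt s\,\gamma_A+h$, which is the rate in (2).

**Remark 1 (Hypotheses that are not needed).** The original statement also assumes bounded nodewise fields, approximate stationarity of $\hat\delta$, and large $C_\delta$ and $C_\lambda$. It further lists $s=o(n_0/\log p)$ and $(s+h^2)\log p/N=o(1)$. Corollary 1 requires none of these as separate hypotheses.

### 4.2 Selection Consistency

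Call $\hat\delta$ *$\varepsilon$-stationary* if, for each $k$, there are $g_k\in\partial|\hat\delta_k|\subseteq[-1,1]$ and $\xi_k\in\partial P_\lambda(\hat\theta_k)$ such that

$$
\big|[\nabla\ell_0(\hat\theta)]_k+\lambda_\delta g_k+\xi_k\big|\le\varepsilon .
$$

**Theorem 2 (Support and sign recovery).** *In the setting of Theorem 1, with the SCAD penalty and $\lambda_\delta\le c$, suppose that $\hat\delta$ is also $\varepsilon$-stationary on the event of probability $1-\pi$. Suppose that, for some $C_{\rm sel}>\max\{C,C_w/2\}$,*

$$
\lambda-\lambda_\delta-\varepsilon\ge C_{\rm sel}(\gamma_0+s\gamma_A+h),\qquad |\theta_k^*|>C(\sqrt s\,\gamma_A+h)\quad\text{for all }k\in S. \tag{3}
$$

*Then, with the probability given in Theorem 1, $\hat\theta$ has the same support and signs as $\theta^*$.*

Letting $p\to\infty$ gives Theorem 2 of Kim and Park (2026). Their separation condition is the first part of (3), and their beta-min condition $|\theta_k^*|\ge a\lambda+r_n$ implies the second.

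## 5. Discussion

The proof shows that the pooled stage alone determines the rate. By (4) and (7) below, $\hat w$ already satisfies a bound of the form (2). The analysis of the correction shows that it adds an error of order at most $h$.

The argument has two limitations. First, it relies on $h\lesssim\gamma_0$, which Kim and Park assume. For larger $h$, as allowed by Tian and Feng (2023), the fourth-root rate is strictly better than $h$. Second, the curvature, localization and cone conditions remain hypotheses, as they are in the original theorem. The cone condition is restrictive: when $h=0$, it forces $\hat\delta=0$. We do not verify it for any particular optimization routine, and we do not treat the separate source-detection theorem.

## References

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 1705–1732.

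Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456), 1348–1360.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 13–30.

Kim, J. and Park, S. (2026). Transfer learning in high-dimensional Ising models. arXiv:2607.03005.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84(1), 149–173.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16, 559–616.

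Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4), 538–557.

Ravikumar, P., Wainwright, M. J., and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics*, 38(3), 1287–1319.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118(544), 2684–2697.

# APPENDIX

## S.1 Technical Assumptions for Section 4

**Assumption 1 (Sampling).** All observations are independent. Those in domain $r$ follow an Ising model with nodewise parameter $w^{(r)}$.

**Assumption 2 (Proximity).** For every $r\in\mathcal A$, $\|\theta^*-w^{(r)}\|_1\le h$.

**Assumption 3 (Comparability).** There are a constant $B$ and a convex set $\mathcal U$, containing $w^*$ and every $w^{(r)}$, with the following property. If $H_A$ and $H_r$ are averages of $\nabla^2\mathcal L_A$ and $\nabla^2\mathcal L_r$ over any two segments in $\mathcal U$, then $H_A$ is invertible and $\|H_A^{-1}H_r\|_1\le B$.

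Let $C_h\ge1$ be any constant such that

$$
\|\delta^*\|_1\le b:=C_hh. \tag{4}
$$

The first step of the proof of Theorem 1 shows that $C_h=\max\{1,B\}$ is admissible. Put

$$
\Delta=\hat w-w^*,\qquad v=\hat\delta-\delta^*,\qquad T=\{k:|\delta_k^*|>\lambda_\delta\}.
$$

Below, $\kappa_A,\kappa_0>0$ and $\tau_A,\tau_0\ge0$ are constants, and $r_A,r_0>0$ are arbitrary radii.

**Condition 1 (Pooled RSC and localization).** We have $\|\Delta\|_1\le r_A$. Whenever $\|u-w^*\|_1\le r_A$ and $\|x_{S^c}\|_1\le3\|x_S\|_1+4\|w^*_{S^c}\|_1$,

$$
x^\top\nabla^2\ell_A(u)\,x\ge\kappa_A\|x\|_2^2-\tau_A\gamma_A^2\|x\|_1^2 .
$$

**Condition 2 (Target RSC).** Whenever $\|u-\theta^*\|_1\le r_0$, $|J|\le\lceil b/\lambda_\delta\rceil$ and $\|x_{J^c}\|_1\le3\|x_J\|_1+3b$,

$$
x^\top\nabla^2\ell_0(u)\,x\ge\kappa_0\|x\|_2^2-\tau_0\gamma_0^2\|x\|_1^2 .
$$

**Condition 3 (Local solution).** We have $Q(\hat\delta)\le Q(\delta^*)$. Both $\hat w+\delta^*$ and $\hat\theta$ are within $\ell_1$ distance $r_0$ of $\theta^*$.

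**Condition 4 (Correction cone).** We have $\|v_{T^c}\|_1\le3\|v_T\|_1+3b$.

Kim and Park's version of Condition 3 asks that $\hat\delta$ minimize $Q$ over a ball centered at $\delta^*$. We use only the comparison with the center.

## S.2 Lemma for Section 4

**Lemma 1 (An error is small or lies in a sparse cone).** *Let $\ell$ be twice continuously differentiable, let $u,x$ be vectors, and let $J$ be an index set. Let $b,L,\eta\ge0$ and $\kappa>0$, with $128\,\eta|J|\le\kappa$. Suppose that*

- *(a) $\|x\|_1\le4\|x_J\|_1+4b$;*
- *(b) $\ell(u+x)-\ell(u)\le L\|x\|_1$;*
- *(c) $x^\top\nabla^2\ell(u+tx)\,x\ge\kappa\|x\|_2^2-\eta\|x\|_1^2$ for $0\le t\le1$.*

*Then, with $\mu=L+\|\nabla\ell(u)\|_\infty$,*

$$
\|x\|_q\le\max\big\{8b,\ 256\,|J|^{1/q}\mu/\kappa\big\},\qquad q=1,2.
$$

Hypothesis (b) holds whenever moving from $u$ to $u+x$ does not increase the sum of $\ell$ and a penalty that is $L$-Lipschitz in the $\ell_1$ norm. The penalty need not be convex.

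## S.3 Proofs

### S.3.1 Proof of Lemma 1

If $\|x\|_1\le8b$, both bounds hold because $\|x\|_2\le\|x\|_1$. Otherwise $4b<\|x\|_1/2$, and (a) gives $\|x\|_1\le8\|x_J\|_1\le8\sqrt{|J|}\,\|x\|_2$. The right side of (c) is then at least $\kappa\|x\|_2^2/2$. By Taylor's theorem and (b),

$$
\frac\kappa4\|x\|_2^2\le\ell(u+x)-\ell(u)-\langle\nabla\ell(u),x\rangle\le\mu\|x\|_1\le8\mu\sqrt{|J|}\,\|x\|_2 .
$$

Thus $\|x\|_2\le32\sqrt{|J|}\,\mu/\kappa$, and in turn $\|x\|_1\le256\,|J|\mu/\kappa$. ∎

### S.3.2 Proof of Theorem 1

**Step 1: Population quantities.** By Section 2.2, $\mathcal L_r(u)-\mathcal L_r(w^{(r)})$ is an expected Kullback–Leibler divergence, so it is nonnegative and $\nabla\mathcal L_r(w^{(r)})=0$. Also $\nabla\mathcal L_A(w^*)=0$. Let $H_A$ be the average of $\nabla^2\mathcal L_A$ over $[w^*,\theta^*]$, and let $H_r$ be the average of $\nabla^2\mathcal L_r$ over $[w^{(r)},\theta^*]$. Then

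$$
H_A\delta^*=\nabla\mathcal L_A(\theta^*)=\sum_r\alpha_rH_r\big(\theta^*-w^{(r)}\big).
$$

Assumptions 2 and 3 give $\|\delta^*\|_1\le Bh$, which justifies (4). Since $w^*_{S^c}=-\delta^*_{S^c}$, it follows that

$$
\|w^*_{S^c}\|_1\le b,\qquad |T|\lambda_\delta\le b. \tag{5}
$$

By (1), (5) and $\gamma_A\le\gamma_0$, we have $s\gamma_A^2\le K^2\lambda_\delta^2$ and $|T|\gamma_0^2\le C_hK^3\lambda_\delta^2$. We can therefore choose $c$ so that $\lambda_\delta\le c$ implies $128\tau_A\gamma_A^2s\le\kappa_A$ and $128\tau_0\gamma_0^2|T|\le\kappa_0$, as Lemma 1 requires.

**Step 2: Scores.** Hoeffding's (1963) inequality states that an average of $n$ independent variables in $[-2,2]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/8}$. Each coordinate of $\nabla\ell_A(w^*)$ and $\nabla\ell_0(\theta^*)$ is such an average, with $n=N$ and $n=n_0$ respectively. Its mean is zero by Step 1. Take $t=\frac12C_w\sqrt{\log p/n}$ and apply a union bound. With probability at least $1-4p^{1-C_w^2/32}$,

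$$
\|\nabla\ell_A(w^*)\|_\infty\le\frac{\lambda_w}2,\qquad \|\nabla\ell_0(u)\|_\infty\le\frac{C_w\gamma_0}2+\|u-\theta^*\|_1\quad\text{for all }u. \tag{6}
$$

The second bound extends from $\theta^*$ to all $u$ because $u\mapsto f'(z^\top u)z_k$ has partial derivatives $f''(z^\top u)z_kz_l\in[-1,1]$. From now on, assume (6) and Conditions 1–4.

**Step 3: The pooled stage.** The triangle inequality, the optimality of $\hat w$, and the convexity of $\ell_A$ together with (6) give, in this order,

$$
\|\Delta_{S^c}\|_1-\|\Delta_S\|_1-2\|w^*_{S^c}\|_1\le\|\hat w\|_1-\|w^*\|_1\le\frac{\ell_A(w^*)-\ell_A(\hat w)}{\lambda_w}\le\frac{\|\Delta\|_1}2 .
$$

Hence $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1+4\|w^*_{S^c}\|_1$.

Apply Lemma 1 with $(\ell,u,x,J,L)=(\ell_A,w^*,\Delta,S,\lambda_w)$ and $(\kappa,\eta)=(\kappa_A,\tau_A\gamma_A^2)$. The last inequality gives (a) by (5) and gives (c) by Condition 1. Optimality of $\hat w$ gives (b). Since $\mu\le3\lambda_w/2$ by (6),

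$$
\|\Delta\|_q\lesssim s^{1/q}\gamma_A+h,\qquad q=1,2. \tag{7}
$$

**Step 4: The correction stage.** Note that $\hat w+\delta^*=\theta^*+\Delta$. Apply Lemma 1 with $(\ell,u,x,J,L)=(\ell_0,\theta^*+\Delta,v,T,\lambda_\delta+\lambda)$ and $(\kappa,\eta)=(\kappa_0,\tau_0\gamma_0^2)$.

Condition 4 gives (a), and $Q(\hat\delta)\le Q(\delta^*)$ gives (b). Condition 2 gives (c), because $|T|\le b/\lambda_\delta$, the vector $v$ satisfies Condition 4, and both ends of the segment lie in the RSC ball by Condition 3. By (6), (7) and (1),

$$
\mu\le\lambda_\delta+\lambda+\frac{C_w\gamma_0}2+\|\Delta\|_1\lesssim\lambda_\delta .
$$

The lemma with $q=1$ and (5) now yield

$$
\|v\|_2\le\|v\|_1\lesssim b+|T|\lambda_\delta\le2C_hh .
$$

Since $\hat\theta-\theta^*=\Delta+v$, adding this bound to (7) proves (2). ∎

### S.3.3 Proof of Corollary 1

The hypotheses give (1) for some constant $K$, and $\lambda_\delta\to0$. Theorem 1 therefore applies for all sufficiently large indices of the asymptotic sequence, with failure probability at most $C_1p^{-C_2}+4/p$. Take $c_0=\min\{C_2,1\}$, and take $C_0\ge C_1+4$ large enough to cover the finitely many remaining indices.

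The $\ell_1$ bound is (2) with $q=1$. For the $\ell_2$ bound, $h\lesssim\gamma_0$ gives $h\lesssim\sqrt{\gamma_0h}\wedge h$, and the right side is the third term in the definition of $r_n$. Hence $C(\sqrt s\,\gamma_A+h)\le r_n$ when $C'$ is large enough. ∎

### S.3.4 Proof of Theorem 2

Work on the event where (2), (6) and $\varepsilon$-stationarity hold. For $k\in S$, (2) and (3) give $|\hat\theta_k-\theta_k^*|<|\theta_k^*|$, so $\hat\theta_k$ is nonzero and has the correct sign.

Suppose that $\hat\theta_k\ne0$ for some $k\notin S$. By (2) and (3), $|\hat\theta_k|\le C(s\gamma_A+h)<\lambda$. Thus $P_\lambda$ is linear near $\hat\theta_k$, and $|\xi_k|=\lambda$. Stationarity, (6) and (2) then give

$$
\lambda-\lambda_\delta-\varepsilon\le\|\nabla\ell_0(\hat\theta)\|_\infty\le\frac{C_w\gamma_0}2+C(s\gamma_A+h),
$$

which contradicts (3). ∎
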